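# Minimax limits of the Huber loss-based super learner: two thresholds in the robustification parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Healthcare costs are skewed, and the Huber loss has been proposed as a robust criterion for combining cost predictions in a super learner. The known oracle inequality for this method has a remainder of order $\log(n)/\sqrt n$. We determine how far the remainder can be reduced. For $K$ fixed candidates with values in $[0,1]$ and outcomes in $[0,M]$, $1\le M\le\infty$, we find the minimax expected excess Huber risk over the best convex ensemble. We do so both for rules that return convex weights and for arbitrary rules. The bounds match up to universal constants for all $n$, $K$, $M$ and every robustification parameter $\lambda\le M$.

For fixed $\lambda$ and $M$ and $2\le K\le\sqrt n$, there are three regimes. If $\lambda<\min(1,M/2)$, no rule improves on $\sqrt{\log(K)/n}$. If $\min(1,M/2)\le\lambda<M$, no linear stacking rule improves on that rate, but averaging two ensembles through an explicit link attains the optimal rate $K/n$, even for unbounded outcomes with no moments. Convex weights attain $K/n$ only at $\lambda=M$, where the loss is squared error. We also give rate-optimal oracle inequalities for cross-validation over a finite grid of weights with a fixed number of folds.

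**Keywords:** aggregation, Huber loss, improper learning, minimax lower bound, super learning

## 1 Introduction

Predictions of medical spending must cope with an outcome that is never negative and occasionally enormous. Analysts often fit several models and combine them by super learning, which chooses ensemble weights by minimizing a cross-validated risk (van der Laan et al., 2007). To keep a few expensive patients from determining the weights, Wu and Benkeser (2022) use the Huber loss in this step. For bounded data and a polynomially large grid of weights, they show that their ensemble comes within $O(\log(n)/\sqrt n)$ of the oracle ensemble in Huber risk. This rate is the same for every fixed robustification parameter $\lambda$, and it is not accompanied by a lower bound.

Optimal rates are known for other losses. With squared error and $K\le\sqrt n$ candidates, the best convex ensemble can be matched at rate $K/n$, and empirical risk minimization does so (Tsybakov, 2003; Lecué, 2013). For absolute and hinge loss the worst-case rate is $\sqrt{\log(K)/n}$. When the benchmark is the best single candidate, Lecué (2007) and Audibert (2009) describe transitions from slow to fast rates within families of losses. Fast rates are also available for the Huber loss under distributional conditions that give the risk curvature (e.g., Chinot et al., 2020). Without such conditions, results for strongly convex or exp-concave losses (e.g., Vijaykumar, 2021) do not apply directly, because the Huber loss has linear pieces.

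A separate literature shows that it can pay to predict outside the benchmark class. This happens in logistic regression (Hazan et al., 2014; Foster et al., 2018) and in constrained least squares (Vaškevičius and Zhivotovskiy, 2023). Our estimator uses two existing ideas. One is to create curvature by changing the prediction scale (Kamalaruban et al., 2015; Vijaykumar, 2021). The other is to combine the empirical risk minimizer with one further function, as in the star estimator of Audibert (2007) and its midpoint variants (see Kanade et al., 2022).

Our contribution is the minimax rate of convex aggregation under the Huber loss, as a function of the sample size, the library size, the outcome range and $\lambda$. To our knowledge it was not previously known. The rate has two thresholds in $\lambda$, one for convex weights and a smaller one for arbitrary rules, and we obtain its exact order near both. The remainder of Wu and Benkeser can be reduced to $\sqrt{\log(n)/n}$. No linear stacking rule can reduce it further unless the loss is squared error on the range of the data. From the smaller threshold on, a nonlinear meta-learner reduces it to $\log(n)/n$.

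## 2 Methods

### 2.1 Super learning with the Huber loss

Let $O_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent draws from $P$, with empirical distribution $P_n$. Put $H(r)=r^2/2$ for $|r|\le\lambda$ and $H(r)=\lambda|r|-\lambda^2/2$ otherwise. A bounded prediction function $Q$ has loss and risk
$$L(Q)(o)=H\{Q(x)-y\}-H(y),\qquad R(Q)=PL(Q).$$
Subtracting $H(y)$ does not affect comparisons of risks, and it makes $R(Q)$ finite without a moment condition.

Given a library $Q_1,\dots,Q_K$, write $Q_\alpha=\sum_k\alpha_kQ_k$ for $\alpha$ in the probability simplex $\mathcal A$. The Huber loss-based super learner is $Q_{\hat\alpha}$, where $\hat\alpha$ minimizes $P_nL(Q_\alpha)$. We first treat the library as fixed, which amounts to conditioning on an independent training sample. Section 3.3 covers $V$-fold cross-validation.

### 2.2 Minimax regret

A *rule* is any map, possibly randomized, from the data to a bounded prediction function $\hat Q$. It may depend on the library, on $\lambda$ and on the outcome bound $M$ below. Its *regret* is
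$$E\,R(\hat Q)-\min_{\alpha\in\mathcal A}R(Q_\alpha).$$
We assume that

- **(A1)** $K\ge2$ and every $Q_k$ takes values in $[0,1]$;
- **(A2)** $Y$ is real-valued and $0\le Y\le M$, where $1\le M\le\infty$; and
- **(A3)** $\lambda$ is finite and $0<\lambda\le M$.

Assumption (A1) measures costs in units of the largest permitted prediction. The boundedness condition of Wu and Benkeser places outcomes and predictions in one common interval, which is the case $M=1$ after a shift and rescaling. Larger $M$ allows costs that exceed every prediction. Assumption (A3) loses nothing, since all $\lambda\ge M$ give squared error on $[0,M]$.

Let $\mathcal E_{\rm all}$ be the supremum over covariate spaces and libraries, of the infimum over rules, of the supremum over $P$, of the regret. Define $\mathcal E_{\rm conv}$ in the same way, but allow only rules that return some $Q_\alpha$, $\alpha\in\mathcal A$.

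## 3 Limits of Huber loss-based super learning

### 3.1 A linked super learner

Define
$$\bar\lambda=\min(\lambda,1),\qquad \lambda_*=\min(1,M/2),$$
$$\delta_c=\min(1,M-\lambda),\qquad \delta_a=\{\min(1-\lambda,\,M-2\lambda)\}_+ .$$
Thus $\delta_c=0$ exactly when $\lambda=M$, and $\delta_a=0$ exactly when $\lambda\ge\lambda_*$.

The predictions that can fall short of the outcome by more than $\lambda$ form an interval of length $\delta_c$. Those that can miss by more than $\lambda$ in *both* directions form an interval of length $\delta_a$. Outside the second interval, the sign of any large residual is known in advance. We exploit this by bending the scale on which predictions are averaged.

Let $a=\bar\lambda$ and $b=a+\delta_a$. For $q,q'\in[0,1]$ and $y\ge0$, define
$$g(q)=q+\tfrac14(a-q)_+^2-\tfrac14(q-b)_+^2,\qquad q\oplus q'=g^{-1}\Big\{\frac{g(q)+g(q')}2\Big\},$$
$$\tau(q)=\min(q,a)+(q-b)_+,\qquad w(y)=\min\{\lambda,\max(1,y)\}.$$
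The link satisfies $1/2\le g'\le1$, so $q\oplus q'$ lies between $q$ and $q'$. For a compact set of weights $\mathcal B\subseteq\mathcal A$, the *linked super learner* is computed as follows.

1. Find $\hat\alpha\in\mathcal B$ minimizing $P_nL(Q_\alpha)$.
2. Find $\hat\beta\in\mathcal B$ minimizing
$$P_n\Big[L(Q_{\hat\alpha}\oplus Q_\beta)+\frac{w}{64}\{\tau(Q_{\hat\alpha})-\tau(Q_\beta)\}^2\Big].$$
3. Return $Q_{\hat\alpha}\oplus Q_{\hat\beta}$.

On a finite grid, this adds one pass through the grid to the original method. No candidate is refitted.

### 3.2 Minimax rates

For $t>0$ and $0<\delta\le h\le1$, let
$$\psi(t)=\sqrt{\frac{\log\{1+K\min(1,K/t)\}}{t}},\qquad \omega(\delta,h)=\sqrt{\frac{h\log(1+K\delta^2/h)}{n}},$$
and set $\omega(0,\cdot)=0$. The function $\psi$ is the classical rate of convex aggregation under squared error. It has order $K/t$ when $K\le\sqrt t$.

**Theorem 1.** *Under (A1)–(A3), for every $n\ge1$ and up to universal constants,*
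$$\mathcal E_{\rm conv}\asymp\min\big\{\lambda,\ \psi(n/\lambda^2)+\lambda\,\omega(\delta_c,\delta_c)\big\},\tag{1}$$
$$\mathcal E_{\rm all}\asymp\min\big\{\bar\lambda,\ \psi\big(n/(\lambda\bar\lambda)\big)+\lambda\,\omega(\delta_a,1-\lambda)\big\}.\tag{2}$$
*The Huber loss-based super learner attains (1). The linked super learner, with $\mathcal B$ equal to $\mathcal A$ or a regular grid in $\mathcal A$, attains (2) outside two simple cases. If $\lambda<1/4$, the rates agree and $Q_{\hat\alpha}$ attains both. If $\lambda\ge1$ and $\psi(n/\lambda)>1$, the constant prediction $1$ attains (2).*

For fixed $\lambda$ and $M$ and $2\le K\le\sqrt n$, the theorem gives the following orders.

| Robustification parameter | Convex weights | Arbitrary rules |
|---|---|---|
| $0<\lambda<\lambda_*$ | $\sqrt{\log(K)/n}$ | $\sqrt{\log(K)/n}$ |
| $\lambda_*\le\lambda<M$ | $\sqrt{\log(K)/n}$ | $K/n$ |
| $\lambda=M<\infty$ | $K/n$ | $K/n$ |

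When outcomes and predictions share an interval, the thresholds are half its length and its full length. The two transitions have different shapes. For $M=1$, $K\le\sqrt n$ and $0\le\epsilon\le1/4$,
$$\mathcal E_{\rm all}\asymp\frac Kn+\sqrt{\frac{\log(1+K\epsilon^2)}n}\quad\text{at }\lambda=\tfrac12-\epsilon,$$
$$\mathcal E_{\rm conv}\asymp\frac Kn+\sqrt{\frac{\epsilon\log(1+K\epsilon)}n}\quad\text{at }\lambda=1-\epsilon.$$

When $M=\infty$, the middle row of the table covers every $\lambda\ge1$, so nonnegativity of costs is enough for the fast rate. There is a gap even for squared error. If $\lambda=M$ and $K\le\sqrt n/M$, the two rates are $M^2K/n$ and $MK/n$.

One might try to reach the fast rate by allowing negative weights or an intercept. The next result rules this out, even against a weaker benchmark.

**Theorem 2.** *Let $1\le M\le\infty$ and $0<\lambda<M$. There is $c(\lambda,M)>0$ such that, for all $n\ge1$ and $K\ge2$, some library satisfying (A1) has the following property. For every rule of the form $\hat Q=\hat\alpha_0+\sum_k\hat\alpha_kQ_k$, with arbitrary real data-dependent coefficients, there is a $P$ satisfying (A2) with*
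$$E\,R(\hat Q)-\min_kR(Q_k)\ge c(\lambda,M)\min\big\{1,\sqrt{\log(K)/n}\big\}.$$

Proofs are in Appendices A.1–A.4. The upper bounds localize in a distance that ignores the predictions at which curvature can vanish. The lower bounds in Theorem 1 use a library whose convex hull contains a high-dimensional cube at a prescribed distance from the boundary of $[0,1]$. That distance gives the second argument of $\omega$ and accounts for the different shapes of the transitions.

### 3.3 Oracle inequalities under cross-validation

Split the sample into $V$ folds of equal size. Let $\hat Q_{k,v}$ be candidate $k$ trained without fold $v$, and put $\hat Q_{\alpha,v}=\sum_k\alpha_k\hat Q_{k,v}$. Fix a finite grid $\mathcal A_n\subseteq\mathcal A$. Both super learners now search $\mathcal A_n$, with each empirical criterion replaced by its average over validation folds. As in Wu and Benkeser (2022), we assess the fold-specific outputs $\hat Q_v$. Their cross-validated regret is
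$$E\Big\{\frac1V\sum_vR(\hat Q_v)-\min_{\alpha\in\mathcal A_n}\frac1V\sum_vR(\hat Q_{\alpha,v})\Big\}.$$

**Theorem 3.** *Assume (A1) for the trained candidates, and assume (A2) and (A3). Let $C$ denote a universal constant.*

*(a) The Huber loss-based super learner has cross-validated regret at most $C\lambda\sqrt{V\log|\mathcal A_n|/n}$.*

*(b) If $\lambda\ge\lambda_*$, the linked super learner has cross-validated regret at most $C\lambda V\log|\mathcal A_n|/n$.*

*(c) Let $\mathcal A_n$ consist of the $K$ vertices of $\mathcal A$, with $\log K\le n$. For suitable libraries and some $c=c(\lambda,M)>0$, the worst-case cross-validated regret is at least*

- *$c\sqrt{\log(K)/n}$ for every rule that returns affine combinations, if $\lambda<M$;*
- *$c\sqrt{\log(K)/n}$ for every rule, if $\lambda<\lambda_*$; and*
- *$c\log(K)/n$ for every rule, if $\lambda\ge\lambda_*$.*

Part (a) is a standard maximal inequality, included for comparison. For fixed $\lambda$, $M$ and $V$ and grids of polynomial size, the optimal remainder is therefore $\sqrt{\log(n)/n}$ when $\lambda<\lambda_*$ and $\log(n)/n$ when $\lambda\ge\lambda_*$. The proof is in Appendix A.5.

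## 4 Discussion

Minimizing the Huber loss on a validation sample is a minimax way to choose convex weights for every $\lambda$. Between the two thresholds, however, the restriction to linear ensembles is itself costly. The distributions that show this contain a group of patients whose costs exceed every candidate's prediction by at least $\lambda$. In that group the loss is linear, so averaging gains nothing from disagreement among the candidates. The link turns this disagreement into a small upward adjustment, which lowers the loss.

Our results concern worst-case expected Huber risk. They allow faster rates for favorable distributions, and they do not address the use of the Huber loss as a working loss for mean squared error. We have not optimized constants or studied numerical performance. The second step of the linked super learner need not be a convex program, and we do not know whether (2) can be attained in time polynomial in $n$ and $K$.

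# Supplementary Material

## A.1. Preliminaries

Constants $c,C>0$ and those implicit in $\lesssim$ are universal. We write $\|\cdot\|$ for the $L_2(P)$ norm, $|\cdot|$ for the Euclidean norm, and $\mathcal F=\{Q_\alpha:\alpha\in\mathcal A\}$. Put
$$D(m)=m\log(1+K/m).$$
This function is increasing and concave, with $D(0+)=0$, $D(K)=K\log2$ and $D\le K$. Moreover,
$$\omega(\delta,h)=\delta\sqrt{D(h/\delta^2)/n}.$$
The function $\psi$ is decreasing, with $\psi(t)\le K/t$ and $\psi(t/r)\le r\psi(t)$ for $r\ge1$.

**Lemma 1.** *(i) Write $\psi=\psi(t)$. If $\psi\le1$, then $t\psi/2\le D(1/\psi)\le t\psi$. If $\psi>1$, then $t\psi^2=D(1)$.*

*(ii) If $\lambda\omega(\delta,h)>\delta^2$, then $\lambda\omega(\delta,h)\le\psi(n/\lambda^2)$.*

*(iii) If $\lambda<1/4$, the right sides of (1) and (2) both have order $\lambda\min\{1,\sqrt{\log(K)/n}\}$.*

**Proof.** (i) Let $z=K\min(1,K/t)$, so that $t\psi^2=\log(1+z)$. If $\psi>1$, then $t<K$ and $z=K$. If $\psi\le1$, then $K\psi\le z$. Since $K^2/t\ge z$, we also have
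$$K\psi\ge\sqrt{z\log(1+z)}\ge z/\sqrt{1+z}\ge\sqrt{1+z}-1.$$
Insert both bounds in $D(1/\psi)=\log(1+K\psi)/\psi$.

(ii) Since $\omega\le\delta\sqrt{K/n}$, the hypothesis gives $\delta^2\le\min(1,\lambda^2K/n)$. Now use $\omega(\delta,h)\le\omega(\delta,1)$.

(iii) Here $\delta_c\ge\delta_a\ge1/2$, so both $\omega$ terms have order $\sqrt{\log(K)/n}$. Also $\psi(n/\lambda^2)\le\lambda\sqrt{\log(1+K)/n}$. ∎

We use offset Rademacher processes (Liang et al., 2015). Let $Z(G)=n^{-1}\sum_i\varepsilon_iG(O_i)$, where the $\varepsilon_i$ are independent uniform signs. For nonrandom numbers $c_t$, symmetrization gives
$$E\sup_t\{(P-P_n)G_t-c_t\}\le E\sup_t\{2Z(G_t)-c_t\}.$$
If $|G_t-G_s|\le|\tilde G_t-\tilde G_s|$ pointwise for all $s,t$, the contraction inequality (Meir and Zhang, 2003) gives
$$E\sup_t\{Z(G_t)-c_t\}\le E\sup_t\{Z(\tilde G_t)-c_t\}.$$
We also use Khinchin's inequality: $E|\sum_i\varepsilon_iz_i|\ge|z|/\sqrt2$ (Szarek, 1976).

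**Lemma 2.** *Let $0<\gamma\le1$. The quantity $E\sup_{\Delta\in\mathcal G}\{Z(\Delta)-\gamma\|\Delta\|^2\}$ is at most $K/(4\gamma n)$ if $\mathcal G$ lies in a $K$-dimensional subspace of $L_2(P)$. It is at most $\log|\mathcal G|/(\gamma n)$ if $\mathcal G$ is finite and its members are bounded by $1$ in absolute value.*

**Proof.** For an orthonormal basis $\phi_1,\dots,\phi_K$, the supremum over the subspace is $\sum_kZ(\phi_k)^2/(4\gamma)$, and $EZ(\phi_k)^2=1/n$.

For the second claim, $\cosh z\le1+z^2$ on $[-1,1]$ gives $E\exp[n\gamma\{Z(\Delta)-\gamma\|\Delta\|^2\}]\le1$. Sum over $\mathcal G$ and apply Jensen's inequality. ∎

We next recall Maurey's sampling argument, used for convex aggregation by Lecué (2013) and Bellec (2019). For $1\le m<K$, let $\mathcal F_m$ be the set of averages of $\lceil m\rceil$ candidates, with repetition allowed. Then
$$\log|\mathcal F_m|\le\log\binom{2K}{\lceil m\rceil}\le CD(m).$$
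For $f=Q_\alpha$, averaging independent draws from $\alpha$ gives a random $\tilde f\in\mathcal F_m$ with
$$E\tilde f(x)=f(x),\qquad \operatorname{Var}\tilde f(x)\le f(x)\{1-f(x)\}/m.\tag{3}$$

**Lemma 3.** *Let $0\le\delta\le h\le1$, and let $F\subseteq[0,h]\cup[1-h,1]$ have Lebesgue measure at most $2\delta$. Let $\tau_F(q)$ be the measure of $[0,q]\setminus F$. Fix $f^*\in\mathcal F$ and put $u_f=\tau_F(f)-\tau_F(f^*)$. For $0<\kappa\le1$,*
$$E\sup_{f\in\mathcal F}\{Z(f-f^*)-\kappa\|u_f\|^2\}\lesssim\kappa\psi(n\kappa^2)+\omega(\delta,h).$$

**Proof.** For a set $S$ of covariate values and $0<\gamma\le1$, put $\Delta_f=(f-f^*)1_S$ and
$$\Gamma_S(\gamma)=E\sup_{f\in\mathcal F}\{Z(\Delta_f)-2\gamma\|\Delta_f\|^2\}.$$
Suppose that $f^*(1-f^*)\le\nu$ on $S$. We claim that, for every $m\ge1$,
$$\Gamma_S(\gamma)\le\frac{CD(m)}{\gamma n}+\gamma\Big(\frac\nu m+\frac1{m^2}\Big).\tag{4}$$
For $m\ge K$ this follows from the first part of Lemma 2. For $m<K$, note that $f(1-f)\le\nu+|\Delta_f|$ on $S$. Averaging over $\tilde f$ only, (3) gives
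$$E\|\Delta_{\tilde f}\|^2\le\|\Delta_f\|^2+\frac{\nu+\|\Delta_f\|}m\le2\|\Delta_f\|^2+\frac\nu m+\frac1{m^2}.$$
Since $Z$ is linear,
$$Z(\Delta_f)-2\gamma\|\Delta_f\|^2\le\max_{f'\in\mathcal F_m}\{Z(\Delta_{f'})-\gamma\|\Delta_{f'}\|^2\}+\gamma\Big(\frac\nu m+\frac1{m^2}\Big).$$
The second part of Lemma 2 now gives (4).

It follows that, for every $S$,
$$\Gamma_S(\gamma)\lesssim\gamma\psi(n\gamma^2).\tag{5}$$
Indeed, if $\psi(n\gamma^2)\le1$, take $\nu=1$ and $m=1/\psi(n\gamma^2)$ in (4) and use Lemma 1(i). Otherwise $\gamma\psi(n\gamma^2)=\sqrt{\log(1+K)/n}$, while $\Gamma_S(\gamma)\le E\max_kZ(\Delta_{Q_k})\le\sqrt{2\log(K)/n}$.

Now let $S=\{\min(f^*,1-f^*)\le2h\}$, for which we may take $\nu=2h$. Off $S$, at least half of the segment from $f^*$ to $f$ lies outside $F$, so $|f-f^*|\le2|u_f|$. Everywhere, $(f-f^*)^2\le2u_f^2+8\delta^2$. Hence, for any $0<\gamma\le\kappa/8$, the expectation in the lemma is at most
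$$\Gamma_{S^c}(\kappa/8)+\Gamma_S(\gamma)+16\gamma\delta^2.$$
Bound the first term by (5), and write $\omega=\omega(\delta,h)$. If $\kappa\delta^2\le8\omega$, take $\gamma=\kappa/8$ and use (5) again. Otherwise take $\gamma=\omega/\delta^2$ and $m=h/\delta^2\ge1/\delta$ in (4). Then $D(m)/(\gamma n)=\omega$, $\gamma(2h/m+1/m^2)\le3\omega$ and $16\gamma\delta^2=16\omega$. ∎

## A.2. Upper bounds in Theorem 1

Every $[0,1]$-valued rule has regret at most $\lambda$. By symmetrization and contraction, the regret of $Q_{\hat\alpha}$ is also at most
$$2\lambda E\max_kZ(Q_k)\le2\lambda\sqrt{2\log(K)/n}.$$
By Lemma 1(iii), this settles the case $\lambda<1/4$. Assume for the rest of this section that $\lambda\ge1/4$.

**Convex weights.** Let $f^*$ minimize $R$ over $\mathcal F$, and take $F=[0,\delta_c]\cup[1-\delta_c,1]$. For $z\in[0,1]\setminus F$ and $y\in[0,M]$ we have $|z-y|<\lambda$, so $H''(z-y)=1$. The first-order Taylor remainder of $H(\cdot-y)$ from $q^*$ to $q$ is therefore at least
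$$\int|q-z|\,d\tau_F(z)\ge\int|\tau_F(q)-\tau_F(z)|\,d\tau_F(z)=\tfrac12\{\tau_F(q)-\tau_F(q^*)\}^2,$$
where the integrals are over the segment between $q^*$ and $q$. First-order optimality of $f^*$ then gives $R(f)-R(f^*)\ge\|u_f\|^2/2$ for all $f\in\mathcal F$.

For $\hat f=Q_{\hat\alpha}$ we also have $R(\hat f)-R(f^*)\le(P-P_n)\{L(\hat f)-L(f^*)\}$. Subtract the first inequality from twice the second, then symmetrize and contract. This gives
$$E\,R(\hat f)-R(f^*)\le4\lambda\,E\sup_f\Big\{Z(f-f^*)-\frac{\|u_f\|^2}{8\lambda}\Big\}.$$
Lemma 3 with $\delta=h=\delta_c$ and $\kappa=1/(8\lambda)$ proves the upper bound in (1).

**The linked super learner.** We first show that the link creates curvature.

**Lemma 4.** *For $q,q'\in[0,1]$ and real $y\in[0,M]$,*
$$H\{(q\oplus q')-y\}\le\tfrac12H(q-y)+\tfrac12H(q'-y)-\frac{w(y)}{32}\{\tau(q)-\tau(q')\}^2.$$

**Proof.** The derivative of $t\mapsto H\{g^{-1}(t)-y\}$ at $t=g(z)$ is the Lipschitz function $\Psi(z)=H'(z-y)/g'(z)$. Almost everywhere,
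$$g'(z)^2\Psi'(z)=H''(z-y)g'(z)-H'(z-y)g''(z).$$
We evaluate the right side in three cases.

- If $a<z<b$, it equals $H''(z-y)\ge0$.
- If $z<a$, then $z-y<\lambda$. It equals $\lambda/2$ when $y-z>\lambda$. Otherwise it equals $1-a/2+y/2\ge(1+y)/2$.
- If $z>b$, then $\lambda<1$ and $b\ge M-\lambda$, so $y-z<\lambda$. It equals $\lambda/2$ when $z-y>\lambda$. Otherwise it equals $1-(y-b)/2\ge1-\lambda/2\ge\lambda/2$.

Since $g'\le1$, we obtain $\Psi'\ge w(y)\tau'/2$. For $q<q'$, the average of the two losses exceeds the loss at $q\oplus q'$ by
$$\frac12\int_q^{q'}\min\{g(z)-g(q),\,g(q')-g(z)\}\Psi'(z)\,dz.$$
Because $g'\ge\tau'/2$, this is at least
$$\frac{w(y)}8\int_q^{q'}\min\{\tau(z)-\tau(q),\,\tau(q')-\tau(z)\}\,d\tau(z)=\frac{w(y)}{32}\{\tau(q')-\tau(q)\}^2.\qquad∎$$

Let $f^*$ now minimize $R$ over $\mathcal F_{\mathcal B}=\{Q_\alpha:\alpha\in\mathcal B\}$. Take $F=[a,b]$, so that $\tau_F=\tau$. Write $\hat f_1=Q_{\hat\alpha}$, $\hat f_2=Q_{\hat\beta}$ and $u_j=u_{\hat f_j}$. Compare $\hat f_2$ with $f^*$ in step 2 of the algorithm, and then use Lemma 4 and step 1. This gives
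$$P_nL(\hat f_1\oplus\hat f_2)+\tfrac1{64}P_n\{w(u_1-u_2)^2\}\le P_nL(f^*)-\tfrac1{64}P_n(wu_1^2).$$
Put $\mu=1/192$ and
$$G_{f_1,f_2}=L(f_1\oplus f_2)-L(f^*)+\mu w(u_{f_1}^2+u_{f_2}^2).$$
Since $u_1^2+u_2^2\le3\{u_1^2+(u_1-u_2)^2\}$, we have $P_nG_{\hat f_1,\hat f_2}\le0$. Consequently,
$$R(\hat f_1\oplus\hat f_2)-R(f^*)\le(P-P_n)G_{\hat f_1,\hat f_2}-\mu P\{w(u_1^2+u_2^2)\}.\tag{6}$$

Take the supremum over $(f_1,f_2)\in\mathcal F_{\mathcal B}^2$ in (6) and symmetrize. Assign half of the negative term to the loss part of $G$, and half to its two quadratic parts. Define
$$T=E\sup_{f\in\mathcal F_{\mathcal B}}\big[2Z\{w(f-f^*)\}-\tfrac\mu2P(wu_f^2)\big].$$

For $q\in[0,1]$ we have $|H'(q-y)|\le w(y)$, and $g^{-1}$ is 2-Lipschitz. Thus the increments of $L(f_1\oplus f_2)$ are dominated by those of $w\{g(f_1)+g(f_2)\}$. After contraction, the suprema over $f_1$ and $f_2$ separate. A second contraction removes $g$, so the loss part contributes at most $2T$.

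The increments of $\mu wu_f^2$ are dominated by those of $wf$, so each quadratic part contributes at most $T$. Therefore
$$E\,R(\hat f_1\oplus\hat f_2)-R(f^*)\le4T=8E\sup_{f\in\mathcal F_{\mathcal B}}\Big[Z\{w(f-f^*)\}-\frac{P(wu_f^2)}{768}\Big].\tag{7}$$

Suppose first that $1/4\le\lambda<1$. Then $w=\lambda$ and $[a,b]\subseteq[\lambda,1]$. Take $\mathcal B=\mathcal A$ and apply Lemma 3 with $\delta=\delta_a$, $h=1-\lambda$ and $\kappa=1/768$. Since $\psi(n)\le16\psi(n/\lambda^2)$, this proves the upper bound in (2).

Suppose next that $\lambda\ge1$, and put $t=n/\lambda$. Now $u_f=f-f^*$. The functions $\Delta=wu_f/\lambda$ satisfy $|\Delta|\le1$ and $P(wu_f^2)\ge\lambda\|\Delta\|^2$. By Lemma 2, the right side of (7) is at most $C\min\{K,\log|\mathcal F_{\mathcal B}|\}/t$.

If $\psi(t)\le1$, put $m=1/\psi(t)$. Use $\mathcal F_{\mathcal B}=\mathcal F$ when $m\ge K$, and $\mathcal F_{\mathcal B}=\mathcal F_m$ otherwise. By (3) and $H''\le1$, passing from $\mathcal F$ to $\mathcal F_m$ raises the minimal risk by at most $1/(8m)$. By Lemma 1(i), the regret is at most
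$$CD(m)/t+1/(8m)\lesssim\psi(t).$$

If $\psi(t)>1$, predict the constant $1$. Its regret is at most $1/2$, because $H(1-y)-H(q-y)\le\int_q^1z\,dz$ for $y\ge0$. This completes the upper bounds. ∎

## A.3. Lower bounds in Theorem 1

Let $P_0$ be the uniform distribution on $\mathcal X=\{1,\dots,N\}\times\{-1,1\}$. For $\sigma\in\{-1,1\}^N$, put $s_\sigma(i,j)=j\sigma_i$.

For $h$ of constant order, the next lemma is a version of the known fact that random sign polytopes contain large cubes (Litvak et al., 2005). We give a direct construction that tracks the dependence on $h$.

**Lemma 5.** *Let $0<\delta\le h\le1/2$ and $\rho=\delta/3$. There are an integer $N\ge cD(h/\delta^2)$ and a library on $\mathcal X$ satisfying (A1) such that $P_0Q_k=h$ for every $k$, and $h+\rho's_\sigma\in\mathcal F$ for all $\sigma$ and all $0\le\rho'\le\rho$.*

**Proof.** Candidates may be repeated, so it is enough to construct at most $K$ of them. If $K<64$, take $N=1$ and the two functions $h\pm\rho j$, and recall that $D\le K$.

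Otherwise define the positive integers
$$N_1=\Big\lfloor\min\Big(\frac1{2h},\frac K{64}\Big)\Big\rfloor,\quad N_2=\Big\lfloor\min\Big(\frac{h^2}{\delta^2},\frac K{64N_1}\Big)\Big\rfloor,\quad N_3=\Big\lfloor\log_2\frac K{32N_1N_2}\Big\rfloor,$$
and let $N=N_1N_2N_3$. If either minimum equals its second argument, then $N_1N_2\ge K/128$. If neither does, then $N_1N_2\ge h/(8\delta^2)$. Since $K/(N_1N_2)\ge64$, we also have $N_3\gtrsim\log\{1+K/(N_1N_2)\}$. Thus $N\gtrsim D(N_1N_2)\gtrsim D(h/\delta^2)$.

Let $J=32N_2$, and draw $v_1,\dots,v_J$ independently and uniformly from $\{-1,1\}^{N_2}$. Symmetrization and contraction give
$$E\sup_{|z|=1}\Big\{E|v_1\cdot z|-\frac1J\sum_k|v_k\cdot z|\Big\}\le2\sqrt{N_2/J}=\frac1{2\sqrt2}.$$
By Khinchin's inequality, we can fix a realization with $J^{-1}\sum_k|v_k\cdot z|\ge|z|/3$ for all $z$. The left side is the support function of the convex set $\{J^{-1}\sum_kc_kv_k:|c_k|\le1\}$. This set therefore contains the ball of radius $1/3$, and hence every vector with entries at most $1/(3\sqrt{N_2})$ in absolute value.

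Identify $i$ with a triple $(i_1,i_2,i_3)$, where $1\le i_r\le N_r$. For $l\le N_1$, $k\le J$ and $\xi\in\{-1,1\}^{N_3}$, define
$$Q_{l,k,\xi}(i,j)=N_1h\,1\{i_1=l\}\,\{1+j\,v_k(i_2)\,\xi(i_3)\}.$$
There are $32N_1N_22^{N_3}\le K$ such functions. Each takes values in $[0,1]$ and has mean $h$.

Give $(l,k)$ uniform weights. Given $(l,k)$, weight $\xi$ so that its mean is any prescribed $c_{l,k}\in[-1,1]^{N_3}$. The resulting ensemble is
$$h+jh\,J^{-1}\sum_kc_{i_1,k}(i_3)\,v_k(i_2).$$
The coefficients can be chosen separately for each $(i_1,i_3)$. Hence $\mathcal F$ contains $h+jz_i$ whenever $\max_i|z_i|\le h/(3\sqrt{N_2})$. Finally, $h/(3\sqrt{N_2})\ge\rho$. ∎

In each construction below, $\sigma$ is uniform and the observations are drawn from a law $P_\sigma$. We bound the regret averaged over $\sigma$. Put
$$\bar s=E(s_\sigma\mid\text{data}),\qquad \eta^2=E\,P_0\bar s^2.$$
If every $P_\sigma$ has chi-squared divergence at most $\chi$ from a common law, then
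$$\eta^2\le2n\chi/N.\tag{8}$$
To see this, let $I$ denote mutual information. Pinsker's inequality gives $E\{E(\sigma_i\mid\text{data})^2\}\le2I(\sigma_i;\text{data})$. The $\sigma_i$ are independent, so $\sum_iI(\sigma_i;\text{data})\le I(\sigma;\text{data})\le n\chi$.

**Step 1: the terms involving $\omega$.** We give two constructions. Each has a parameter $0<\gamma\le1/2$ and satisfies (8) with $\chi=\gamma^2$.

*Arbitrary rules, $\delta=\delta_a>0$.* Here $a=\lambda$ and $b=\min(1,M-\lambda)$. The midpoint $q_0=(a+b)/2$ satisfies $\delta/2\le(1-\lambda)/2\le1-q_0\le1/2$. Apply Lemma 5 with parameters $(\delta/2,1-q_0)$, and replace each $Q_k$ by $1-Q_k$. With $\rho=\delta/6$, we have $q_0+\rho s_\sigma\in\mathcal F$ and $\rho\sqrt{N/n}\gtrsim\omega(\delta_a,1-\lambda)$.

Let $X\sim P_0$, and let $Y=q_0\pm(\lambda+\rho)$ with conditional probabilities $\{1\pm\gamma s_\sigma(X)\}/2$. Both values lie in $[0,M]$. Clipping a prediction to the interval between them cannot increase its loss, so we need only consider predictions $q_0+u$ with $|u|\le\lambda+\rho$. The conditional risk of $q_0+u$ exceeds that of $q_0$ by
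$$-\lambda\gamma s_\sigma u+\tfrac p2(|u|-\rho)_+^2,$$
where $p\ge1/4$ is the probability of the outcome on the same side as $u$.

*Convex weights, $\delta=\delta_c>0$.* Apply Lemma 5 with parameters $(\delta/2,\delta/2)$. Put $q_0=\delta/2$ and $\rho=\delta/6$, so that $\rho\sqrt{N/n}\gtrsim\omega(\delta_c,\delta_c)$. Let $X$ have density $1+\gamma s_\sigma$ with respect to $P_0$, and let $Y$ be the constant $\lambda+\delta\in[1,M]$. If $q_0+u\in\mathcal F$, then $P_0u=0$, $u\ge-3\rho$, and
$$H(q_0+u-Y)-H(q_0-Y)=-\lambda u+\tfrac12(u-3\rho)_+^2.$$

In both constructions, the predictions under consideration satisfy
$$R(q_0+u)-R(q_0)\ge P_0\big\{-\lambda\gamma s_\sigma u+\tfrac18(|u|-3\rho)_+^2\big\},$$
whereas $R(q_0+\rho s_\sigma)-R(q_0)=-\lambda\gamma\rho$. Conditioning on the data replaces $s_\sigma$ by $\bar s$. For every $u$, the integrand is then at least $-3\lambda\gamma\rho|\bar s|-2\lambda^2\gamma^2\bar s^2$. The average regret is therefore at least
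$$\lambda\gamma\rho(1-3\eta)-2\lambda^2\gamma^2\eta^2.$$
Take $\gamma=\min\{1/2,\ \rho/\lambda,\ \sqrt{N/(128n)}\}$. By (8), $\eta\le1/8$, so the average regret is at least
$$\tfrac12\lambda\gamma\rho\gtrsim\min\{\lambda\delta,\ \delta^2,\ \lambda\omega\},\tag{9}$$
where $\omega$ is the corresponding term in (2) or (1).

If $\lambda<1/4$, then $\delta_a\ge1/2$, and the first construction together with Lemma 1(iii) proves both lower bounds. Assume from now on that $\lambda\ge1/4$.

The next two steps use the following library. Given $t$, write $\psi=\psi(t)$ and $\bar\psi=\min(1,\psi)$. Apply Lemma 5 with $h=1/2$ and $\delta=\bar\psi^{1/2}/2$. By Lemma 1(i),
$$\rho=\bar\psi^{1/2}/6,\qquad N\gtrsim t\psi^2/\bar\psi\ge t\bar\psi.\tag{10}$$
Let $c_0\le1/8$ be a sufficiently small universal constant.

**Step 2: the term involving $\psi$ for arbitrary rules.** Take $t=n/(\lambda\bar\lambda)$, $\rho'=c_0\bar\psi^{1/2}$ and $y_0=(1-\bar\lambda)/2$. Let $X\sim P_0$, and let $Y\in\{y_0,y_0+\lambda\}\subseteq[0,M]$ have conditional mean $f_\sigma=1/2+\rho's_\sigma\in\mathcal F$. The upper value then has conditional probability $(\bar\lambda/2+\rho's_\sigma)/\lambda\in[0,1]$.

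Comparing with the law at $\rho'=0$ gives $\chi\le4\rho'^2/(\lambda\bar\lambda)$. By (8) and (10),
$$\eta^2\le8t\rho'^2/N\le Cc_0^2\le1/2.$$
After predictions are clipped to $[y_0,y_0+\lambda]$, the loss is squared error. The average regret is thus at least
$$\tfrac12E\,P_0(\hat Q-f_\sigma)^2\ge\tfrac12\rho'^2(1-\eta^2)\gtrsim\min\{1,\psi(t)\}.$$

**Step 3: the term involving $\psi$ for convex weights.** Step 2 covers $\lambda\le1$, so let $\lambda>1$ and $t=n/\lambda^2$. Let $Y=\lambda$, and let $X$ have density $1+\gamma s_\sigma$, where
$$\gamma=c_0\min\{1,\ \psi/(\lambda\bar\psi^{1/2})\}.$$
By (8) and (10), $\eta\le Cc_0\le1/12$. Put $\zeta=(\lambda-1/2)\gamma$. Every $1/2+u\in\mathcal F$ has $P_0u=0$ and $|u|\le1/2$, and
$$R(1/2+u)-R(1/2)=-\zeta P_0(s_\sigma u)+\tfrac12P_\sigma u^2.$$
Use $P_\sigma u^2\ge P_0u^2/2$ and condition on the data. For any rule that returns convex weights, the average of this difference is at least $-\min(\zeta^2\eta^2,\ \zeta\eta/2)$.

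If $\zeta\le\rho$, comparison with $u=\zeta s_\sigma$ gives average regret at least $\zeta^2(1/2-\eta^2)\ge\zeta^2/4$.

If $\zeta>\rho$, then $\psi>1$, because $\psi\le1$ implies $\zeta\le c_0\psi^{1/2}\le\rho$. Hence $\rho=1/6$. Comparison with $u=\rho s_\sigma$ gives average regret at least $\zeta/12-\zeta\eta/2\ge\zeta/24$.

Finally, $\zeta\asymp\psi^{1/2}$ when $\psi\le1$, and $\zeta\asymp\min(\lambda,\psi)\ge1$ when $\psi>1$. In all cases the average regret is at least
$$\min(\zeta^2,\zeta)/24\gtrsim\min\{\lambda,\psi(n/\lambda^2)\}.$$

**Step 4: combining the bounds.** Steps 2 and 3 prove (1) and (2) with the $\omega$ terms omitted. Since $\lambda\ge1/4$, the bound (9) is at least $c\min(\delta^2,\lambda\omega)$. If $\lambda\omega\le\delta^2$, it supplies the missing term. Otherwise Lemma 1(ii) shows that the missing term is at most $\psi(n/\lambda^2)$, which is already accounted for. For (2), this uses that $\delta_a>0$ implies $\lambda\bar\lambda=\lambda^2$. Theorem 1 follows. ∎

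## A.4. Proof of Theorem 2

Let $h=\delta_c/2$, $d=\lfloor K/2\rfloor$ and $J=2d$. Let $\Theta$ be the set of $J$ signed coordinate vectors in $\mathbb R^d$. On $\{0\}\cup\{-1,1\}^d$, take the library
$$Q_\theta(x)=h(1+\theta\cdot x),\qquad\theta\in\Theta,$$
repeating one candidate if $K$ is odd. Put $\pi=H'(h)/\{\lambda+H'(h)\}\le1/2$, and let $0<\gamma\le1/6$.

Under $P_\theta$, we have $(X,Y)=(0,0)$ with probability $1-\pi$. Otherwise $Y=\lambda+2h\le M$, and $X$ has density $1+\gamma\theta\cdot x$ with respect to the uniform law $U$ on $\{-1,1\}^d$.

Every affine combination of the candidates has the form $Q(x)=h+u_0+u\cdot x$. The Taylor remainders of the loss at $h$, for the two outcomes, are the nonnegative functions
$$B_0(z)=H(h+z)-H(h)-H'(h)z,\qquad B_1(z)=H(z-h-\lambda)-H(h+\lambda)+\lambda z.$$
Our choice of $\pi$ cancels the terms that are linear in $u_0$. Hence
$$R(Q)-R(h)\ge-\pi\lambda\gamma\,\theta\cdot u+\tfrac\pi2E_U\{B_0(u_0)+B_1(u_0+u\cdot X)\}.$$

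We have $B_0'(z)\le-\lambda$ for $z\le-h-\lambda$, and $B_1'(z)\ge\lambda$ for $z\ge h+\lambda$. Thus $B_0(z)\ge\lambda(z_--h-\lambda)$ and $B_1(z)\ge\lambda(z_+-h-\lambda)$. Also $(u_0)_-+(u_0+u\cdot X)_+\ge(u\cdot X)_+$, and Khinchin's inequality gives $E_U(u\cdot X)_+\ge|u|/3$. With $A=6(h+\lambda)$, we conclude that
$$R(Q)-R(h)\ge-\pi\lambda\gamma\,\theta\cdot u+\tfrac{\pi\lambda}6(|u|-A)_+.$$

Give $\theta$ the uniform prior, and let $\bar\theta$ be its posterior mean. Since $\gamma|\bar\theta|\le1/6$, the posterior mean of the right side is at least $-\pi\lambda\gamma A|\bar\theta|$ for every $u$. On the other hand, $B_1$ vanishes on $(-\infty,h]$, so $R(Q_\theta)-R(h)=-\pi\lambda\gamma h$. The average excess risk over the best candidate is therefore at least
$$\pi\lambda\gamma\,(h-A\,E|\bar\theta|).\tag{11}$$

It remains to bound $E|\bar\theta|$. Let $p$ be the posterior distribution, and put $\varphi(z)=z\log z-z+1$. The ratio
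$$\frac{\varphi(z)}{(z-1)^2}=\int_0^1\frac{1-r}{1+r(z-1)}\,dr$$
decreases in $z$, and $\varphi(J)/J\ge\frac14\log J$ for $J\ge2$. So the Kullback–Leibler divergence of $p$ from the prior satisfies
$$\frac1J\sum_\theta\varphi(Jp_\theta)\ge\frac{\log J}4\sum_\theta\Big(p_\theta-\frac1J\Big)^2\ge\frac{\log J}8|\bar\theta|^2.$$
Its expectation is $I(\theta;\text{data})$. This is at most $n\gamma^2$, because each $P_\theta$ has chi-squared divergence $\pi\gamma^2$ from the law at $\gamma=0$. Choose
$$\gamma=\frac h{6A}\min\big\{1,\sqrt{\log(J)/n}\big\}.$$
Then $A\,E|\bar\theta|\le h/2$, and (11) is at least $\pi\lambda\gamma h/2$. Since $\log J\ge\frac12\log K$, the theorem follows. ∎

## A.5. Proof of Theorem 3

Let $P_{n,v}$ be the empirical distribution of fold $v$. Conditionally on the other folds, the functions $\hat Q_{\alpha,v}$ are fixed, and fold $v$ consists of $n/V$ independent observations.

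(a) The regret is at most
$$\frac1V\sum_vE\max_{\alpha,\alpha'\in\mathcal A_n}(P-P_{n,v})\{L(\hat Q_{\alpha,v})-L(\hat Q_{\alpha',v})\}.$$
Each loss difference is bounded by $\lambda$. Apply Hoeffding's maximal inequality conditionally in each fold.

(b) Here $\delta_a=0$, so $\tau$ is the identity. The derivation of (6) is deterministic. It therefore holds after averaging over folds, with $f^*$ in fold $v$ built from the oracle weights. These weights depend on the data, so we bound the term of each fold by a maximum over all triples $(f_1,f_2,f^*)$ of ensembles from the grid.

Since $f_1\oplus f_2$ lies between $f_1$ and $f_2$, we have $|G|\le(1+\mu)w(|u_{f_1}|+|u_{f_2}|)$. Thus $\Delta=G/(4\lambda)$ satisfies
$$|\Delta|\le1,\qquad P\{w(u_{f_1}^2+u_{f_2}^2)\}\ge4\lambda\|\Delta\|^2.$$
Condition on the other folds, symmetrize, and apply Lemma 2 with sample size $n/V$. The expected maximum for fold $v$ is at most
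$$8\lambda\,E\max_\Delta\big\{Z(\Delta)-\tfrac\mu2\|\Delta\|^2\big\}\le\frac{48\lambda V\log|\mathcal A_n|}{\mu n}.$$

(c) Use algorithms that ignore their training data. The cross-validated regret is then the excess risk, over the best candidate, of the randomized rule that outputs $\hat Q_v$ for a uniformly chosen $v$. The first claim is Theorem 2.

For the other two claims, let $N=\lfloor\log_2K\rfloor$. If $\lambda<\lambda_*$, use the first construction in Step 1 of Appendix A.3, with the $2^N$ functions $q_0+\rho s_\sigma$ as the library. The left side of (9) is at least $c(\lambda,M)\sqrt{N/n}$.

If $\lambda\ge\lambda_*$, then $\lambda\ge1/2$. Use Step 2 with $\rho'=\frac1{12}\sqrt{N/n}\le1/8$ and with the functions $f_\sigma$ as the library. Then $\eta^2\le32n\rho'^2/N\le1/2$, and the average regret is at least $\rho'^2/4\gtrsim\log(K)/n$. ∎
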